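# THE NOISE TOLERANCE OF SCORE HESSIANS: A SHARP THRESHOLD FOR LATENT DIMENSION RECOVERY AT DATA POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dimension of a manifold of reach $\tau$ remains identifiable under normal noise of size below $\tau/2$. For sufficiently small noise, it can be read from the Hessian of the Gaussian-smoothed log-density at a data point. We ask **(Q1)** how much noise such a reading can tolerate, and **(Q2)** whether failure is confined to exceptional queries. We consider manifolds of dimension at most $d$ in $\mathbb R^D$, $D\ge d+2$, with regular densities and a lower bound on the mass of small balls. For (Q1), we allow any rule that receives the population score and Hessian at one prescribed scale and must be correct at every data point. For input precision between $e^{-\sqrt d}$ and $d^{-1/2}$, the optimal tolerance is $(3/4+o(1))\,\tau\log d/d$ as $d\to\infty$. For (Q2), we construct one law with noise $O(\tau\log d/d)$ whose Hessian has a clear spectral gap at the wrong rank. This holds for most queries at each scale between the noise level and a constant multiple of $\tau/\sqrt d$. In contrast, a diffused query recovers the dimension with high probability under noise of order $\tau/\sqrt D$.

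## 1 INTRODUCTION

Local Hessian spectral dimension (LHSD) [14] estimates dimension by filtering the eigenvalues of the score Jacobian at a data point. A recent analysis [1] studies it under arbitrary normal noise bounded by $\xi$. That work proves that the latent manifold dimension (LMD) is identifiable when $\xi<\tau/2$, and that LHSD has optimal bias of order $\xi/\tau$ as $\xi\to0$.

The identifiability condition does not involve the dimension. The recovery theorem [1, Theorem 4.2] requires $\xi/\tau$ to lie below an unspecified constant that may depend on it. One could hope that a better filter, scale, or proof would give recovery up to a fixed fraction of the reach. We therefore study two questions:

- **(Q1)** Up to what noise level do the score and its Jacobian at a data point determine the LMD?
- **(Q2)** Does the obstruction affect typical queries, even when the scale is tuned to the law?

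We obtain three results, for the model in Section 2.

- **A sharp threshold.** Among all single-scale rules that are correct at every data point and tolerate input error $\eta\ge e^{-\sqrt d}$, the largest admissible noise is
$$\Big(\frac32+o(1)\Big)\frac{\tau}{d}\,\log\min\{\eta^{-1},\sqrt d\}$$
as the minimum tends to infinity (Theorem 3.1). Centering the noise doubles this value. For LHSD with a fixed filter, worst-case bias is at least $1/3$ already at noise of order $\tau/d$ (Corollary 3.1).
- **A false spectral gap.** One law with LMD $d$ and noise $O(\tau\log d/d)$ shows dimension $d-1$ at most queries, at each intermediate scale (Theorem 4.1).
- **Recovery at diffused queries.** Adding the diffusion noise to the query gives recovery with high probability at noise of order $\tau/\sqrt D$ (Proposition 4.1). This exceeds the threshold above when $D=o(d^2/\log^2d)$.

Appendix A discusses earlier work, and Appendices B–E contain the proofs.

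## 2 TUBULAR NOISE MODEL AND POINTWISE DECODERS

### 2.1 Tubular noise model

We use the model of [1], with its regularity bounds scaled explicitly in the dimension. Throughout, $D\ge d+2$. We fix $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is a sufficiently large absolute constant.

**Definition 2.1 (Model class).** For $1\le k\le d$, let $\mathcal Q_k(\xi)$ consist of the laws of $Y=X+u$ satisfying the following conditions.

1. $X$ has a smooth positive density $f$ on a smooth, compact, connected, boundaryless $k$-manifold $M\subset\mathbb R^D$ of reach at least $\tau$.
2. $\|\nabla_M^2\log f\|_{\rm op}+|\nabla_M\log f|^2\le\Lambda/\tau^2$.
3. $\mathbb P(|X-x|<r\tau)\ge(r/2)^{\Lambda d}$ for all $x\in M$ and $0<r\le1$.
4. Given $X=x$, the noise $u$ has a law $K_x$, Borel in $x$, supported in $\{u\in N_xM:|u|\le\xi\}$.

The *centered model* also requires $\mathbb E[u\mid X]=0$. Put $\gamma=3/2$ in the general model and $\gamma=3$ in the centered model.

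Condition 3 takes the place of the density and volume bounds in [1]. It holds, for example, for the uniform law on a sphere of radius $\tau$. When $\xi<\tau/2$, every law in $\mathcal Q_k(\xi)$ has LMD $k$ [1, Theorem 2.1].

### 2.2 Pointwise decoders

Let $q_\sigma$ be the density of $Y+\sigma G$, where $G\sim\mathcal N(0,I_D)$ is independent of $Y\sim Q$. Define
$$\bar s_{Q,\sigma}(y)=\sigma\nabla\log q_\sigma(y)=\frac{\mathbb E[Y\mid Y+\sigma G=y]-y}{\sigma},$$
$$J_{Q,\sigma}(y)=I+\sigma^2\nabla^2\log q_\sigma(y)=\frac{\operatorname{Cov}(Y\mid Y+\sigma G=y)}{\sigma^2}.$$
Write $\lambda_1\ge\dots\ge\lambda_D$ for the eigenvalues of $J$. The calibrated LHSD of [1], with threshold $\varpi\in(0,1)$, is
$$T_{\sigma,\varpi}(Q)=\operatorname{tr}\bar\phi_\varpi(I-J_{Q,\sigma}),\qquad \bar\phi_\varpi(t)=\frac{\varpi^4(1-t^4)}{\varpi^4+t^4}.$$
FLIPD [8] equals $\operatorname{tr}J+|\bar s|^2$. Both statistics are functions of $(\bar s,J)$.

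**Definition 2.2 (Noise tolerance).** A level $\xi<\tau/2$ is *$\eta$-decodable* if there are a scale $\sigma>0$ and a map $\Psi$ such that $\Psi(\hat s,\hat J)=k$ whenever $k\le d$, $Q\in\mathcal Q_k(\xi)$, $y\in\operatorname{supp}Q$, $\hat J$ is symmetric, and
$$|\hat s-\bar s_{Q,\sigma}(y)|\le\eta,\qquad\|\hat J-J_{Q,\sigma}(y)\|_{\rm op}\le\eta.$$
Let $\xi^*$ be the supremum of the $\eta$-decodable levels.

The scale and the map may depend on all class parameters. The map need not be continuous or spectral.

## 3 THE SHARP NOISE TOLERANCE

Set $b=\min\{\eta^{-1},\sqrt d\}$.

**Theorem 3.1 (Sharp threshold).** *For each $\delta\in(0,1)$ there is $b_0=b_0(\delta,\Lambda)$ such that, if $b\ge b_0$ and $\eta\ge e^{-\sqrt d}$, then for every $D\ge d+2$,*
$$(1-\delta)\,\gamma\,\frac{\tau\log b}{d}\le\xi^*\le(1+\delta)\,\gamma\,\frac{\tau\log b}{d}.$$

For $\eta\le d^{-1/2}$ in the general model, this gives the constant $3/4$ in the abstract.

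### 3.1 Reweighting by normal noise

Let $\mu(dx)\propto f(x)e^{-|x-y|^2/2\sigma^2}\,d\mathrm{vol}_M(x)$ be the posterior of $X$ in the absence of normal noise. With noise, the posterior is
$$\nu(dx)\propto w(x)\mu(dx),\qquad w(x)=\int\exp\Big(\frac{\langle u,y-x\rangle}{\sigma^2}-\frac{|u|^2}{2\sigma^2}\Big)K_x(du).\tag{1}$$

The following heuristic guides the proofs. At a data point, the posterior lies at distance about $\sigma\sqrt d$ from $y$. Curvature allows $\langle u,y-x\rangle$ to reach $\pm\xi d\sigma^2/2\tau$. Hence $w$ can vary by a factor $W=e^{d\xi/\tau}$, even when $\xi\ll\sigma$.

Placing the large weight on a slab of width $\sigma W^{-1/3}$ reduces one tangent eigenvalue to order $W^{-2/3}$. A normal eigenvalue can reach order $\xi^2/\sigma^2+d\sigma^2/\tau^2$. For $\xi$ near $\tau/d$, the minimum of this expression over $\sigma$ is about $d^{-1/2}$. The two eigenvalues meet when $d\xi/\tau=\frac34\log d$.

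### 3.2 Recovery below the threshold

**Theorem 3.2 (Spectral gap).** *Fix $\epsilon\in(0,1)$ and let $d\ge d_0(\epsilon,\Lambda)$. Suppose $\xi\le2\tau\log d/d$ and $\sigma=\tau d^{-3/4}$. For every $k\le d$, $Q\in\mathcal Q_k(\xi)$, and $y\in\operatorname{supp}Q$,*
$$\sqrt{\lambda_k}\ge\frac1{20}\exp\Big(-\frac{(1+\epsilon)^2d\xi}{2\gamma\tau}\Big)-\frac\xi\sigma,\qquad \lambda_{k+1}\le\frac{C\log^2d}{\sqrt d},$$
*where $C$ is absolute.*

The proof is in Appendix C. To obtain the lower bound in Theorem 3.1, take $\xi=(1-\delta)\gamma\tau\log b/d$. Choose $\epsilon$ with $(1+\epsilon)^2(1-\delta)\le1-\delta/2$, and put $\theta=b^{-1+\delta/4}$. As $b\to\infty$, each of $\eta$, $\xi^2/\sigma^2$, and $\lambda_{k+1}$ is $o(\theta)$, while $\lambda_k/\theta\to\infty$. By Weyl's inequality, exactly $k$ eigenvalues of $\hat J$ exceed $\theta$.

### 3.3 Failure above the threshold

**Theorem 3.3 (Indistinguishable scores and Hessians).** *Fix $\delta\in(0,1)$. Suppose $b\ge b_0(\delta)$, $\eta\ge e^{-\sqrt d}$, and $\xi=(1+\delta)\gamma\tau\log b/d$. Let $m$ be the largest even integer below $d$. For every $\sigma>0$, there are $Q\in\mathcal Q_m(\xi)$, $Q'\in\mathcal Q_{m+1}(\xi)$, and a point $y$ in both supports such that*
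$$|\bar s_{Q,\sigma}(y)-\bar s_{Q',\sigma}(y)|\le\eta,\qquad\|J_{Q,\sigma}(y)-J_{Q',\sigma}(y)\|_*\le\eta,$$
*where $\|\cdot\|_*$ is the nuclear norm.*

The proof is in Appendix D. A decoder given the midpoint of these inputs would have to return both $m$ and $m+1$, which completes Theorem 3.1. By continuity, the same contradiction arises if correctness is required only almost everywhere.

**Corollary 3.1 (LHSD with a fixed filter).** *There is $C_\varpi$ such that, for all large $d$ and $C_\varpi\tau/d\le\xi<\tau/2$,*
$$\inf_{\sigma>0}\ \max_{k\le d}\ \sup_{Q\in\mathcal Q_k(\xi)}\|T_{\sigma,\varpi}(Q)-k\|_{L^\infty(Q)}\ge\frac13.$$

*Proof.* The map $A\mapsto\operatorname{tr}\bar\phi_\varpi(A)$ is Lipschitz in nuclear norm, with constant $\|\bar\phi_\varpi'\|_\infty$. Apply Theorem 3.3 with $\delta=1/2$ and a sufficiently small constant $\eta$. The two LHSD values at $y$ differ by at most $1/3$, while their targets differ by one. Both fields are continuous in $y$. ∎

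In particular, the smallness constant in [1, Theorem 4.2] cannot be made independent of dimension while still guaranteeing small bias.

## 4 RECOVERY AT RANDOM QUERIES

### 4.1 At data points

The laws in Theorem 3.3 depend on the scale, and the query may be atypical. The next example removes both features on a range of scales, at the cost of a larger constant.

**Theorem 4.1 (False spectral gap).** *Fix $\delta\in(0,1/2)$. There is $C_\delta$ such that the following holds in the general model for all large $d$, with $\xi=C_\delta\tau\log d/d$. Some $Q\in\mathcal Q_d(\xi)$ with uniform latent density satisfies, for each $\sigma\in[\xi,\delta\tau/\sqrt d]$,*
$$Q\Big\{y:\ \|J_{Q,\sigma}(y)-P\|_{\rm op}\le\delta\text{ for some orthogonal projector }P\text{ of rank }d-1\Big\}\ge1-\delta.$$
*On a set of positive probability, the event holds at all these scales simultaneously.*

The proof is in Appendix E. Counting eigenvalues above any threshold in $(\delta,1-\delta)$ thus gives the wrong dimension with probability at least $1-\delta$. This remains true if the scale is selected within the stated range using the law or an independent sample.

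### 4.2 At diffused points

**Proposition 4.1 (Diffused queries).** *For each $\delta\in(0,1)$ there is $c=c(\delta,\Lambda)>0$ with the following property. Let $\sigma=c\tau/\sqrt D$, $\xi\le c\sigma$, and $Q\in\mathcal Q_k(\xi)$. With probability at least $1-\delta$, the matrix $J_{Q,\sigma}(Y+\sigma G)$ satisfies $\lambda_k\ge1/300$ and $\lambda_{k+1}\le1/1000$.*

At a diffused query, the weight (1) is close to one in mean square whenever $\xi\ll\sigma$. Appendix C.3 gives the proof.

## 5 DISCUSSION

Identifiability survives until half the reach, but uniform recovery from one score Hessian at a data point stops at order $\tau\log d/d$. Near this threshold, the noise displaces points very little relative to the diffusion scale. It causes failure by changing their posterior weights, which can erase a tangent direction. This differs from the fine-scale failure in [1, Theorem 4.1], where noise adds directions.

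### 5.1 Limitations and future work

Our results concern population quantities, and the threshold is asymptotic in $d$. The sharp constant applies to worst-case queries at one prescribed scale. Theorem 4.1 says nothing about scales outside its range. We do not determine the tolerance of rules that pool queries or use all scales. We also do not determine whether $\sqrt D$ can be replaced by $\sqrt d$ in Proposition 4.1.

## REFERENCES

[1] Anonymous. Latent manifold dimension from noisy observations: Identifiability and recovery via diffusion scores. Submitted to ICLR 2027.

[2] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[4] J.-D. Boissonnat, A. Lieutier, and M. Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.*, 3:29–58, 2019.

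[5] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22:366–389, 1976.

[6] J. Chen, R. Li, and Z. Yao. Estimation of Riemannian quantities from noisy data via density derivatives. arXiv:2603.27171, 2026.

[7] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.

[8] H. Kamkari, B. L. Ross, R. Hosseinzadeh, J. C. Cresswell, and G. Loaiza-Ganem. A geometric view of data complexity. *NeurIPS*, 2024.

[9] D. N. Kaslovsky and F. G. Meyer. Non-asymptotic analysis of tangent space perturbation. arXiv:1111.4601.

[10] A. V. Kolesnikov and E. Milman. Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *J. Geom. Anal.*, 27, 2017.

[11] R. Li and Z. Yao. Curvature-driven manifold fitting under unbounded isotropic noise. arXiv:2601.10133, 2026.

[12] U. Lim, H. Oberhauser, and V. Nanda. Tangent space and dimension estimation with the Wasserstein distance. arXiv:2110.06357.

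[13] A. V. Little, M. Maggioni, and L. Rosasco. Multiscale geometric methods for data sets I. *Appl. Comput. Harmon. Anal.*, 43, 2017.

[14] G. Osada. Local Hessian spectral filtering for robust intrinsic dimension estimation. *ICML*, 2026.

[15] J. Seo, W. Jeong, and J. Kim. Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker–Planck equation. arXiv:2609.04822, 2026.

[16] J. Stanczuk, G. Batzolis, T. Deveney, and C.-B. Schönlieb. Diffusion models encode the intrinsic dimension of data manifolds. *ICML*, 2024.

# APPENDIX

## A RELATED WORK

**Local covariance methods.** The tradeoff between noise and curvature in local PCA is studied in [9, 13]. Lim et al. [12] give explicit finite-sample guarantees for PCA on balls under bounded, position-dependent noise, which need not be normal. At unit reach, their Theorem B requires noise $O(d^{-4}D^{-4})$. This is a sufficient condition for a different estimator.

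**Score-based methods.** Osada [14] introduces LHSD and selects scales at which the filter cutoff lies in a spectral gap. Theorem 4.1 shows that such a gap can have the wrong rank. Chen et al. [6] prove a Hessian gap under small Gaussian noise, and Li and Yao [11] identify the mean-curvature term in the score. Seo et al. [15] establish minimax rates for the FLIPD field. Evaluating scores at perturbed data points is part of the method of Stanczuk et al. [16].

**Relation to the present work.** The closest results are Theorems 4.2 and 4.3 of [1], which concern one filter in fixed dimension. We optimize over single-scale decoders and determine the dependence on dimension, including its leading constant. Our analytic tools are classical: the Bochner formula, the Bakry–Émery criterion, Cramér–Rao integration by parts, and the divergence identity behind monotonicity formulas. The maximization argument in Appendix E is modeled on the Hopf–Cole description of shocks in Burgers' equation.

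## B PRELIMINARIES

By scaling, take $\tau=1$. Unused ambient coordinates are zero in all constructions.

### B.1 Geometry and concentration

Let $P_T(x)$ and $P_N(x)$ be the tangent and normal projectors. Write $\mathrm{II}$ for the second fundamental form and $H=\operatorname{tr}\mathrm{II}$. We use four published facts.

**(G1)** For $x,x'\in M$, $|P_N(x)(x'-x)|\le|x'-x|^2/2$ [7, Theorem 4.18]. Consequently $\|\mathrm{II}\|\le1$ and $|H|\le k$. The Gauss equation gives $\|\mathrm{Ric}\|_{\rm op}\le2k$.

**(G2)** $\|P_T(x)-P_T(x')\|_{\rm op}\le|x-x'|$ [4].

**(G3)** Let $F$ be a diffeomorphism of Euclidean space, with $F,F^{-1},DF$ Lipschitz with constants $L_1,L_2,L_3$. It maps a set of reach at least $R$ to one of reach at least $(L_1/R+L_3)^{-1}L_2^{-2}$ [7, Theorem 4.19].

**(G4)** Let $e^{-\Theta}d\mathrm{vol}$ be a probability measure on a Riemannian disc with convex boundary. If $\mathrm{Ric}+\nabla^2\Theta\succeq a^{-2}I$, then $\operatorname{Var}F\le a^2\mathbb E|\nabla F|^2$ [10]. This Poincaré inequality implies $\|F-\mathbb EF\|_p\le Cpa\|\nabla F\|_\infty$ for $p\ge2$, with $C$ absolute [2, Section 4.4].

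We verify condition 3 once for all our examples. The uniform law on an orbit of an orthogonal group in the unit sphere of $\mathbb R^n$ gives each ball of radius $r\le1$ centered on the orbit mass at least $(3/r)^{-n}$. Indeed, these balls have equal mass, and $(3/r)^n$ of them cover the orbit. Our latent laws are images of such laws, with $n\le d+1$, under maps with absolute Lipschitz bounds. Some are also multiplied by a curve whose length is independent of $d$. Condition 3 therefore holds for large $d$ with an absolute $\Lambda_0$.

### B.2 Gaussian localization on a sphere

Let $m\ge8$. Write a uniform point of $\mathbb S^m$ as $U=(1-h,V)$, with $V\in\mathbb R^m$, and put $e_0=(1,0)$. Set $\Phi(\kappa)=\mathbb Ee^{-\kappa h}$, and let $\mathbb E_\kappa$ denote expectation under the corresponding tilted law. For radii $\rho,\rho'$,
$$|\rho U-\rho'e_0|^2=(\rho-\rho')^2+2\rho\rho'h.\tag{2}$$
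Thus Gaussian localization gives the tilt $\kappa=\rho\rho'/\sigma^2$.

**Lemma B.1.** *For $\kappa>0$,*
$$\frac m{2\kappa+m}\le\mathbb E_\kappa h\le\frac m{2\kappa},\qquad\mathbb E_\kappa|V|^2=\frac{m(1-\mathbb E_\kappa h)}\kappa,\qquad\operatorname{Var}_\kappa h\le\frac m{\kappa^2}.$$
*For $\kappa'\ge\kappa$,*
$$\frac{m}{2+m/\kappa}\log\frac{\kappa'}\kappa\le\log\frac{\Phi(\kappa)}{\Phi(\kappa')}\le\frac m2\log\frac{\kappa'}\kappa.\tag{3}$$

*Proof.* The density of $h$ is $p(h)\propto e^{-\kappa h}[h(2-h)]^{m/2-1}$. Integrating $(hp)'$ and $(h(2-h)p)'$ gives
$$\kappa\mathbb E_\kappa h=\frac m2-\Big(\frac m2-1\Big)\mathbb E_\kappa\frac h{2-h},\qquad\kappa\mathbb E_\kappa[h(2-h)]=m(1-\mathbb E_\kappa h).$$
Since $|V|^2=h(2-h)\le2h$, the first two claims follow.

The Brascamp–Lieb inequality [5] gives
$$\operatorname{Var}_\kappa h\le\mathbb E_\kappa\frac1{(-\log p)''}\le\frac{\mathbb E_\kappa h^2}{m/2-1}.$$
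Hence $\operatorname{Var}_\kappa h\le(\mathbb E_\kappa h)^2/(m/2-2)\le m/\kappa^2$. Finally, integrate $(\log\Phi)'=-\mathbb E_\kappa h$ to obtain (3). ∎

## C SPECTRAL RECOVERY

### C.1 The latent posterior

Let $\mu$ be as in (1), and put $S=|x-y|^2/\sigma^2$.

**Lemma C.1.** *Suppose $\sigma^2(3d+\Lambda)\le1/4$, $\operatorname{dist}(y,M)<r\le1/4$, and $\mathbb E_\mu|x-y|\le1/2$. Let $x_0$ be the nearest point of $M$ to $y$, and set $\Omega=\{x\in M:|x-y|\le r\}$. For a unit vector $e$, put $F(x)=\langle e,x\rangle$.*

*(a) If $e\in T_{x_0}M$, then $\mu(\Omega\cap\{|F-a|<t\sigma\})\le2t$ for all $a\in\mathbb R$ and $t>0$.*

*(b) If $e\in N_{x_0}M$ and $a=\mathbb E_\mu[F\mid\Omega]$, then $(\int_\Omega|F-a|^pd\mu)^{1/p}\le Cp\sigma r$ for $p\ge2$. Outside $\Omega$, $|F-a|\le2\sigma\sqrt S$.*

*Proof.* Put $\Theta=S/2-\log f$. The intrinsic Hessian of $|x-y|^2/2$ is $I+\langle x-y,\mathrm{II}\rangle$. By (G1),
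$$\|\sigma^2(\mathrm{Ric}+\nabla^2\Theta)-I\|_{\rm op}\le|x-y|+\sigma^2(2d+\Lambda).\tag{4}$$

For (a), let $\mathcal L=\Delta_M-\langle\nabla\Theta,\nabla\cdot\rangle$. We have $|\nabla F|\le1$ and $\|\nabla^2F\|_{\rm HS}^2\le d$. The integrated Bochner formula and (4) give
$$\mathbb E_\mu(\mathcal LF)^2=\mathbb E_\mu\big[\|\nabla^2F\|_{\rm HS}^2+(\mathrm{Ric}+\nabla^2\Theta)(\nabla F,\nabla F)\big]\le2/\sigma^2.$$
Let $\psi$ be $F-a$ clipped to $[-t\sigma,t\sigma]$. Integration by parts yields
$$\mathbb E_\mu\big[\mathbf 1_{\{|F-a|<t\sigma\}}|\nabla F|^2\big]=-\mathbb E_\mu[\psi\,\mathcal LF]\le\sqrt2\,t.$$
On $\Omega$, $|x-x_0|\le2r$, so (G2) gives $|\nabla F|^2\ge3/4$. This proves (a).

For (b), the function $|x-y|^2$ has positive definite intrinsic Hessian on $\Omega$. By the reach bound, its only critical point there is $x_0$. Thus $\Omega$ is a disc with smooth convex boundary. On $\Omega$, (4) gives $\mathrm{Ric}+\nabla^2\Theta\succeq I/(2\sigma^2)$, and (G2) gives $|\nabla F|\le2r$. Apply (G4) to $\mu(\cdot\mid\Omega)$. The last assertion follows from $|a-\langle e,y\rangle|\le r$. ∎

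### C.2 Proof of Theorem 3.2

Asymptotic statements are uniform in $k,D,Q,y$, with $\epsilon,\Lambda$ fixed. We have $|y-x_0|\le\xi=o(\sigma)$.

**Step 1: Localization at radius $\sigma\sqrt d$.** For $s\in[\sigma,2\sigma]$, let $Z(s)=\mathbb Ee^{-|X-y|^2/2s^2}$, and let $\mathbb E_s$ denote the corresponding posterior expectation. Condition 3 gives $Z(s)\ge e^{-2}(\sigma/2)^{\Lambda d}$. Since $\mathbb E_se^{|x-y|^2/2s^2}=1/Z(s)$, Markov's inequality implies
$$\mathbb E_s|x-y|^4\le C_\Lambda(s^2d\log d)^2=o(1).\tag{5}$$
Integrating the divergence of $f e^{-|x-y|^2/2s^2}P_T(x)(x-y)$ over $M$ gives
$$s^{-2}\mathbb E_s|P_T(x)(x-y)|^2=k+\mathbb E_s\langle H+\nabla\log f,x-y\rangle\le(1+o(1))d.$$
By (G1), $|P_N(x)(x-y)|\le\xi+2|x-y|^2$. By (5), its second moment divided by $s^2$ is $o(d)$. Therefore
$$sZ'(s)/Z(s)=s^{-2}\mathbb E_s|x-y|^2\le(1+o(1))d.$$
Integrate from $\sigma$ to $\sigma/\sqrt{1-2t}$, with $t=\epsilon/4$. This yields
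$$\mathbb E_\mu e^{tS}\le(1-2t)^{-(1+o(1))d/2}\le e^{t(1+\epsilon/2+o(1))d}.$$
Take $r^2=(1+\epsilon)d\sigma^2$, so that $\Omega=\{S\le(1+\epsilon)d\}$. Chernoff's bound gives constants $t',c>0$, depending on $\epsilon$, with
$$\mathbb E_\mu[e^{t'S}\mathbf 1_{\Omega^c}]\le e^{-cd}.\tag{6}$$
All hypotheses of Lemma C.1 hold for large $d$.

**Step 2: Bounds on the weight.** For $u\in N_xM$, (G1) gives $|\langle u,y-x\rangle|\le\xi^2+\xi|x-x_0|^2/2$. Also,
$$|x-x_0|^2\le(1+\epsilon)|x-y|^2+(1+1/\epsilon)\xi^2.$$
Hence $|\log w|\le(1+\epsilon)\xi S/2+o(1)$ everywhere. In the centered model, Jensen's inequality also gives $\log w\ge-\xi^2/2\sigma^2$.

In either model, there is therefore $w_-\ge d^{-C}$ such that, on $\Omega$,
$$w_-\le w\le Ww_-,\qquad W=4\exp\Big(\frac{3(1+\epsilon)^2d\xi}{2\gamma}\Big)\le d^C.$$
Put $z=\mathbb E_\mu w/w_-$. Then $z\ge\mu(\Omega)\ge3/4$, and $1/z\le d\nu/d\mu\le W/z$ on $\Omega$. After decreasing $c$, (6) gives $\mathbb E_\nu[(1+S)\mathbf 1_{\Omega^c}]\le e^{-cd}$.

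**Step 3: Tangent directions.** Let $e\in T_{x_0}M$ be a unit vector and $a=\mathbb E_\nu F$. Lemma C.1(a) with $t=1/8$ gives $\nu(|F-a|\ge\sigma/8)\ge1/(2z)$. With $t=z/(8W)$, it gives $\nu(|F-a|\ge t\sigma)\ge1/2$. Thus
$$\frac{\operatorname{Var}_\nu F}{\sigma^2}\ge\frac1{128}\max\Big\{\frac1z,\frac{z^2}{W^2}\Big\}\ge\frac{W^{-2/3}}{128}.$$

**Step 4: Normal directions.** Let $e\in N_{x_0}M$ be a unit vector. Hölder's inequality and Lemma C.1(b), with $p=\log d$, give
$$\frac{\operatorname{Var}_\nu F}{\sigma^2}\le(W/z)^{2/p}(Cpr)^2+4e^{-cd}\le\frac{C\log^2d}{\sqrt d}.$$
Replacing $X$ by $Y=X+u$ changes each directional standard deviation by at most $\xi$. The min–max principle now proves both claims. ∎

### C.3 Proof of Proposition 4.1

Let $\mathbb P_0$ be the joint law of $(x,y)=(X,X+\sigma G)$. The law of $(X,Y+\sigma G)$ has density $w$ with respect to $\mathbb P_0$. Gaussian integration gives
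$$\mathbb E_0(w-1)^2\le e^{\xi^2/\sigma^2}-1\le2c^2.$$
Fix a small absolute $r\le1/4$. Under $\mathbb P_0$, $S=|G|^2$. Using $\mathbb Ee^{|G|^2/4}=2^{D/2}$, we obtain
$$\mathbb E_0[(1+S^2)\mathbf 1_{\Omega^c}]\le C\big(\sqrt2\,e^{-r^2/8c^2}\big)^D.$$
For small $c$, Markov's inequality shows that
$$\mathbb E_\mu(w-1)^2\le r^2,\qquad\mathbb E_\mu[(1+S^2)\mathbf 1_{\Omega^c}]\le r^4$$
with $\mathbb P_0$-probability at least $1-\delta/2$. The two joint laws are within total variation $c$. Hence these bounds hold at $y=Y+\sigma G$ with probability at least $1-\delta$.

At such a query, Lemma C.1 applies. Moreover, $\|\nu-\mu\|_{\rm TV}\le r$ and $\|d\nu/d\mu\|_{L^2(\mu)}\le2$. In tangent directions, part (a) gives $\nu(|F-a|\ge\sigma/8)\ge1/4$ for every $a$. In normal directions, part (b) gives
$$\operatorname{Var}_\nu F\le2\big(\mathbb E_\mu|F-a|^4\big)^{1/2}\le C\sigma^2r^2.$$
Thus $\sqrt{\lambda_k}\ge1/16-c$ and $\sqrt{\lambda_{k+1}}\le Cr+c$. Choose $r$, and then $c$, sufficiently small. ∎

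## D INDISTINGUISHABLE SCORES AND HESSIANS

We prove Theorem 3.3 in $\mathbb R^{m+3}$. Limits are taken as $b\to\infty$, uniformly in $\sigma$. Errors $e^{-cd}$, even multiplied by powers of $d$, are $o(\eta)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$.

### D.1 At large diffusion scales

No noise is needed here. In $\mathbb R^{m+2}$, consider
$$N=\mathbb S^{m/2}(2^{-1/2})\times\mathbb S^{m/2}(2^{-1/2})\subset N'=\mathbb S^{m+1}.$$
Their uniform laws both have mean zero and covariance $I/(m+2)$. Fix $x_*\in N$, write $\chi_x=\chi(\langle x,x_*\rangle)$, and define
$$F(x,z)=R_1\big(x-(z+\chi_x)x_*,\ z+\chi_x\big).$$
This is a smooth shear followed by an invertible linear map. By (G3), a large absolute $R_1$ makes $F(N\times\{0\})$ and $F(N'\times\{0\})$ have reach at least one. Let $Q,Q'$ be the images of the uniform laws.

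The volume Jacobian is proportional to
$$\big(1+2\chi'(\chi'-1)|P_T(x)x_*|^2\big)^{1/2},$$
where $\chi'$ is evaluated at $\langle x,x_*\rangle$. The expression in parentheses is at least $1/2$. On either manifold, $|P_T(x)x_*|^2$ is a quadratic polynomial with absolutely bounded first and second derivatives. Condition 2 follows.

Take $y=F(x_*,0)=R_1(0,1)$. Outside the cap $\{\langle x,x_*\rangle>1/2\}$, we have $F(x,0)=R_1(x,0)$, at constant distance $\sqrt2R_1$ from $y$. A cap $\{\langle x,e\rangle>t\}$ in $\mathbb S^{n-1}$ has probability at most $e^{-nt^2/2}$ [3]. Our cap therefore has prior probability at most $2e^{-m/16}$ under both laws. Its posterior probability is at most $4e^{-m/16+R_1^2/\sigma^2}$.

Put $C_0=8R_1$. For $\sigma\ge C_0/\sqrt d$, each posterior is within total variation $e^{-cd}$ of the prior law of $R_1(x,0)$. These two prior laws have equal means and covariances. All supports are bounded by an absolute constant, and $\sigma^{-2}\le d$. This proves the theorem at these scales.

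### D.2 At small and intermediate diffusion scales

Assume $\sigma\le C_0/\sqrt d$. Choose $\epsilon\in(0,1/2)$ with $(1+\delta)(1-\epsilon)>(1+\epsilon)^2$. Put
$$R=1+\epsilon,\qquad\rho_\pm=R\pm(1-\epsilon)\xi,\qquad y=(\rho_-e_0,0,0).$$
For large $b$, both radii lie in $[1,2]$.

We use two laws for the radius. In the general model, $\pi_{\rm in}$ and $\pi_{\rm out}$ are the point masses at $\rho_-$ and $\rho_+$. In the centered model, $\pi_{\rm in}$ is uniform on $\{\rho_-,\rho_+\}$ and $\pi_{\rm out}$ is the point mass at $R$.

**Step 1: The weight ratio.** Set
$$I(\rho)=\mathbb Ee^{-|\rho U-\rho_-e_0|^2/2\sigma^2},\qquad W=\frac{\int I\,d\pi_{\rm in}}{\int I\,d\pi_{\rm out}}.$$
We have $\log(\rho_+/\rho_-)\ge2(1-\epsilon)\xi/R$ and $\log(R/\rho_-)\ge(1-\epsilon)\xi/R$. Equations (2) and (3) give, in both models,
$$\frac23\log W\ge\frac md\cdot\frac{(1+\delta)(1-\epsilon)}{(1+\epsilon)(1+m\sigma^2/2)}\log b-1.\tag{7}$$
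In particular, $W\to\infty$.

**Step 2: Hiding a tangent direction.** Fix a smooth closed curve $\Gamma\subset\mathbb R^2$ of reach at least one that meets the closed unit disc exactly in $[-1,1]\times\{0\}$. Let the latent point be uniform on $\mathbb S^m(R)\times\Gamma$. Move its spherical component radially to radius $\rho$. Draw $\rho$ from $\pi_{\rm in}$ if the curve component is $(t,0)$ with $|t|\le\sigma W^{-1/3}$, and from $\pi_{\rm out}$ otherwise. This defines $Q'\in\mathcal Q_{m+1}(\xi)$, and $y\in\operatorname{supp}Q'$.

In computing the posterior, we may replace $\Gamma$ by the whole horizontal line. The parts outside the unit disc carry the smaller weight, so this changes $\bar s$ and $J$ by at most $C\sigma^{-3}e^{-1/2\sigma^2}\le e^{-cd}$.

After this replacement, $t/\sigma$ has the standard Gaussian density multiplied by $W$ on $[-W^{-1/3},W^{-1/3}]$ and renormalized. Its mean is zero, and it is uncorrelated with the spherical component by reflection. Before normalization, its second moment is at most $2$ and its mass is at least $\frac25W^{2/3}$. Its variance $v$ is thus at most $5W^{-2/3}$. By (7),
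$$v=o(1),\qquad\text{and}\qquad v=o(1/b)\ \text{ if }d\sigma^2\le\epsilon.\tag{8}$$

Let $p$ be the standard Gaussian measure of $[-W^{-1/3},W^{-1/3}]$, and put $\pi=p\pi_{\rm in}+(1-p)\pi_{\rm out}$. Integrating out $t$ shows that $(\rho,U)$ has posterior
$$\beta(d\rho,dU)\propto e^{-|\rho U-\rho_-e_0|^2/2\sigma^2}\pi(d\rho)\,dU.$$

We now construct $Q$ as the law of $(\rho U,z,0)$, with $\rho\sim\pi$ independent of $U$. In the centered model, $\pi$ has mean $R$, as required. It suffices to reproduce the spherical moments of $\beta$, together with an uncorrelated, centered coordinate $z$ of posterior variance close to $v\sigma^2$.

**Step 3: Matching by noise.** If $v\le\eta/2$, take the latent manifold $\mathbb S^m(R)$ and $z=0$. This proves the claim.

If $v<(\epsilon\xi/\sigma)^2$, use the same sphere. Let $z$ be independent of $(\rho,U)$ and symmetric on $\{0,\pm\epsilon\xi\}$. The posterior factors into $\beta$ and a symmetric law for $z$. As the mass at zero ranges over $(0,1]$, the posterior variance of $z$ takes every value in $[0,\epsilon^2\xi^2)$. Choose it to be $v\sigma^2$. The total displacement is normal and has length at most $\xi$, and $y$ lies in the support.

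**Step 4: Matching by curvature.** We next treat the case $\sigma\ge d^{-3/4}$ and $v\le c_\epsilon d\sigma^2$, for a suitable $c_\epsilon>0$. Put
$$r^2=\frac{m\sigma^2}{4(8+C_0^2)}\le\frac14.$$
Given $\rho$, the tilt under $\beta$ satisfies $\sigma^{-2}\le\kappa\le4\sigma^{-2}$. Hence $h_0=m/(4(2\kappa+m))$ is at least $r^2$. By (3),
$$\mathbb P_\kappa(h\le h_0)\le e^{\kappa h_0}\frac{\Phi(2\kappa)}{\Phi(\kappa)}\le\exp\Big(-\Big(\log2-\frac14\Big)\frac{m\kappa}{2\kappa+m}\Big)\le e^{-cd}.$$
The opposite cap has smaller probability. Since $|V|^2\ge\min\{h,2-h\}$,
$$\beta(|V|<r)\le2e^{-cd}.\tag{9}$$

Split $V=(V',V'')$ into two blocks of dimension $m/2$, and set
$$g=\frac{|V'|^2-|V''|^2}{|V|^2},\qquad q=r^2\chi(|V|/r)\,g,\qquad z=\alpha q.$$
The first three derivatives of $q$ have operator norms at most $Cr$, $C$, and $C/r$. By (G3), the graph $\{(RU,\alpha q(U),0)\}$ has reach at least one for $0\le\alpha\le\alpha_\epsilon$, where $0<\alpha_\epsilon\le1$. Give it the image of the uniform law.

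Its density is proportional to $(1+\alpha^2R^{-2}|\nabla_{\mathbb S^m}q|^2)^{-1/2}$. This satisfies condition 2, because third derivatives of $q$ occur only multiplied by first derivatives. The vector $(U,0,0)$ is normal to the graph, so the radial noise is admissible. Also, $q(e_0)=0$, so $y$ lies in the support.

Put $\zeta=\alpha r^2g/\sigma$. Under $\beta$, the direction $V/|V|$ is uniform and independent of $(\rho,h)$. The variable $(1+g)/2$ has law $\mathrm{Beta}(m/4,m/4)$. Consequently,
$$c\alpha^2d\sigma^2\le\mathbb E\zeta^2=\frac{2\alpha^2r^4}{(m+2)\sigma^2}\le\frac13,\qquad\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2.$$
The posterior is proportional to $e^{-z^2/2\sigma^2}\beta$. Since $\mathbb Ee^{-\zeta^2/2}\ge5/6$, (9) lets us replace $z$ by $\sigma\zeta$, both in this weight and as a coordinate. The resulting error in $(\bar s,J)$ is at most $d^Ce^{-cd}$.

The new weight depends only on $V/|V|$, so it preserves the law of $(\rho,h)$. It is invariant under orthogonal maps of each block and under swapping the blocks. It therefore preserves the mean and covariance of $\rho U$. The swap changes the sign of $\zeta$, whereas $V\mapsto-V$ preserves it. Thus $\zeta$ is centered and uncorrelated with $\rho U$. Its posterior variance is
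$$\frac{\mathbb E[\zeta^2e^{-\zeta^2/2}]}{\mathbb Ee^{-\zeta^2/2}}\ge\mathbb E\zeta^2-\tfrac12\mathbb E\zeta^4\ge\tfrac12\mathbb E\zeta^2.$$
This variance is continuous in $\alpha$ and vanishes at zero. It therefore attains every $v\le c_\epsilon d\sigma^2$, as required.

**Step 5: The cases cover all scales.** Apply (8).

- If $d\sigma^2>\epsilon$, Step 4 applies.
- If $d\sigma^2\le\epsilon$ and $b=1/\eta$, then $v\le\eta/2$, so Step 3 applies.
- If $d\sigma^2\le\epsilon$ and $b=\sqrt d$, then $v=o(d^{-1/2})$. For $\sigma\le d^{-3/4}$, Step 3 applies because $\xi\ge1/d$. For larger $\sigma$, Step 4 applies.

This proves Theorem 3.3. ∎

## E A FALSE SPECTRAL GAP

We prove Theorem 4.1 by placing slabs at all dyadic scales. Let $L,\ell$ be large integers depending on $\delta$. Put $m=d-1$ and $p=\delta/2$.

**Step 1: Construction.** Let $\Gamma$ be a smooth closed plane curve of reach at least one, formed from two parallel segments of length $\ell$ and two fixed caps. Choose it so that an open unit disc centered on a segment, at distance at least one from its ends, meets no other part of $\Gamma$. The latent law is uniform on $\mathbb S^m\times\Gamma$.

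Give each segment a coordinate $t\in[0,\ell]$. Set $N=\lceil3\log_2d\rceil$ and, for $0\le j\le N$,
$$s_j=2^{j-N},\qquad\rho_j=1-\xi j/N.$$
Call the points of $s_0\mathbb Z$ *sites*. The *level* $j(a)$ of a site is the largest $j\le N$ with $a\in s_j\mathbb Z$. Its *cell* is the set of points nearest to it.

In the cell of $a$, move the spherical component to radius $\rho_{j(a)}$ with probability $p$, and otherwise leave it unchanged. Add no noise on the caps. This defines $Q\in\mathcal Q_d(\xi)$.

Fix $\sigma\in[\xi,\delta/\sqrt d]$. Consider an unmoved query with segment coordinate $t_0\in[1,\ell-1]$. By rotation, its spherical component is $e_0$. By (2), radius $\rho_j$ receives weight
$$I_j=e^{-(1-\rho_j)^2/2\sigma^2}\Phi(\rho_j/\sigma^2).$$
Here $\rho_j/\sigma^2\ge m$. For sufficiently large $C_\delta$, (3) gives
$$I_{j+1}/I_j\ge e^{m\xi/(3N)-1/2}\ge e^{L^2},\qquad I_N/I_0\le d^{C_\delta}.\tag{10}$$

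**Step 2: A dominant site.** Choose $n$ with $L\sigma\le s_n<2L\sigma$. For large $d$, $0<n<N$. Call the sites in $s_n\mathbb Z$ *major*, and put
$$w_a(t)=I_{j(a)}e^{-(a-t)^2/2\sigma^2}.$$
For two sites, $\log(w_a/w_{a'})$ is affine in $t$, with slope $(a-a')/\sigma^2$. Hence the major site maximizing $w_a(t)$ is nondecreasing in $t$. By periodicity, it changes at most $1/s_n$ times per unit interval.

Call $t_0$ *good* if one major site $a_*$ is a maximizer throughout $[t_0-\sigma,t_0+\sigma]$. The proportion of points that are not good is at most $2\sigma/s_n\le2/L$. At a good point, the slope formula gives
$$w_a(t_0)\le e^{-|a-a_*|/\sigma}w_{a_*}(t_0)\quad\text{for every major }a.\tag{11}$$
Some major site lies within $L\sigma$ of $t_0$. With $x=|a_*-t_0|/\sigma$, (11) therefore yields
$$w_{a_*}(t_0)\ge I_ne^{x-L-L^2/2}.\tag{12}$$
Together with (10), this implies $x=O_\delta(\sqrt{\log d})$. In particular, the cell of $a_*$ lies within distance one of $t_0$.

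**Step 3: Posterior concentration.** Let $E$ be the event that the latent point lies in the cell of $a_*$ and was moved. Write $z$ for its curve component, and identify $a_*$ with its point on $\Gamma$. We claim that, under the posterior,
$$\mathbb E\big[(1+|z-a_*|^2/\sigma^2)\mathbf 1_{E^c}\big]\le\epsilon_L+o(1),\qquad\epsilon_L=Ce^{-L/2}+Cp^{-1}e^{L-L^2/2}.\tag{13}$$

Points of $\Gamma$ at distance at least one from the query contribute at most $d^{O_\delta(1)}e^{-1/2\sigma^2}=o(1)$. Within distance one, the Gaussian factor varies over each cell by a factor $1+O(s_0/\sigma^2)=1+o(1)$. We may thus use site weights.

By (11), moved points at other major sites contribute at most
$$C\sum_{i\ge1}(1+4i^2L^2)e^{-iL}\le Ce^{-L/2}.$$
The remaining points are unmoved or have level below $n$. For $i<n$, (10) gives
$$I_i\sum_{a\in s_i\mathbb Z}\Big(1+\frac{(a-t_0)^2}{\sigma^2}\Big)e^{-(a-t_0)^2/2\sigma^2}\le CI_i(1+\sigma/s_i)\le CI_n(2e^{-L^2})^{n-i}.$$
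The case $i=0$ also covers all unmoved points. These bounds sum to at most $CI_ne^{-L^2}$. Recentering at $a_*$ costs a factor $2(1+x^2)$. Divide by $p\,w_{a_*}(t_0)$ and use (12). Since $(1+x^2)e^{-x}$ is bounded, (13) follows.

**Step 4: The spectrum.** By rotational symmetry, $\rho V$ has scalar covariance and is uncorrelated with the other coordinates. Given $\rho$, put $\kappa=\rho/\sigma^2$. Lemma B.1 shows that each coordinate of $\rho V$ has variance $\sigma^2\rho(1-\mathbb E_\kappa h)$. Thus $m$ eigenvalues of $J$ lie in $[1-\xi-m\sigma^2,1]$.

Given $\rho$, the axial coordinate $\rho(1-h)$ has variance at most $m\sigma^4$. Its conditional mean has derivative $1-\mathbb E_\kappa h+\kappa\operatorname{Var}_\kappa h$ in $\rho$, which has absolute value at most $2$. These means therefore differ by at most $2\xi\le2\sigma$. Since $\rho$ is constant on $E$, the axial variance is at most $m\sigma^4+4\sigma^2\mathbb P(E^c)$.

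Together with (13), this bounds the trace of the remaining $3\times3$ block of $J$ by $\delta^2+5\epsilon_L+o(1)$. That block is positive semidefinite. For large $L$ and $d$, $J$ is therefore within $\delta$ of a projector of rank $m=d-1$.

The excluded queries have probability at most $p+2/L+C/\ell\le\delta$. Finally, suppose $t_0$ is within $\xi$ of an integer. That integer has maximal level and is the nearest major site throughout $[t_0-\sigma,t_0+\sigma]$, at every scale under consideration. Such unmoved queries have positive probability, which proves the simultaneous assertion. ∎
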